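\documentclass[11pt]{article}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Bo}{\mathring{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\large\bf Exact asymptotics for recovering the shape of a point cloud
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We study the $r_n$-convex hull of $n$ independent random points as an estimator of a compact $\alpha$-convex set $S\subset\R^d$. Its expected distance in measure to $S$ is known to be $O(r_n^{-(d-1)/(d+1)}n^{-2/(d+1)})$ when a ball rolls freely on both sides of $\partial S$ and $nr_n^d/\log n\to\infty$. We replace this bound by an asymptotic formula with explicit constants, and we remove both assumptions. The formula holds for every $\alpha$-convex set, however irregular, and for every sequence $r_n\le\alpha$ that makes the estimator consistent. It is the sum of a curvature integral over the boundary and a term due to holes in the interior. From it we obtain a necessary and sufficient condition on $r_n$ for the known rate to hold. We also give a finite-sample bound and the asymptotic number of extreme points.

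\noindent{\bf Keywords:} $\alpha$-convex set; Set estimation; Distance in measure; Affine surface area; Random coverage.

\noindent{\bf AMS subject classifications:} Primary 60D05; secondary 62G20, 52A22.

\section{Introduction}

The volume that the convex hull of a uniform sample misses in a convex body has been studied since R\'enyi and Sulanke \cite{RS}. Multiplied by $n^{2/(d+1)}$, its expectation converges to a multiple of the integral over the boundary of the Gauss curvature raised to the power $1/(d+1)$. This was proved by Wieacker for the ball, by B\'ar\'any \cite{Barany} for smooth bodies of positive curvature, and by Sch\"utt \cite{Schutt} for all convex bodies. A planar analogue for hulls formed by intersecting congruent discs is given in \cite{FKV}.

Supports with holes, inlets or several components call for a weaker restriction. A common choice is $\alpha$-convexity, in which separating half-spaces are replaced by balls of radius $\alpha$. The associated estimator is the $r_n$-convex hull $S_n$ of the sample, with $r_n\le\alpha$. Rodr\'iguez-Casal \cite{RC} obtained almost sure rates for it. Pateiro-L\'opez and Rodr\'iguez-Casal \cite{PR} proved for $d=2$ that
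\begin{equation}\label{old}
\E\,\mu(S\setminus S_n)=O\big(r_n^{-\frac{d-1}{d+1}}n^{-\frac{2}{d+1}}\big),
\end{equation}
where $\mu$ is Lebesgue measure, and that a disc attains this order. The bound was extended to all dimensions in \cite{Thesis} and \cite[Theorem 3]{APR}. These results assume that a ball of radius $\alpha$ rolls freely both inside and outside $S$, and that $nr_n^d/\log n\to\infty$. Consistency results without the inner ball can be found in \cite{CFP}.

Here we find the asymptotic value of $\mu(S\setminus S_n)$ for samples from a continuous positive density. The set is only assumed to be compact and $\alpha$-convex, so it may have corners, cusps and infinitely many components. In this respect the result is the counterpart of Sch\"utt's theorem for $\alpha$-convexity. The radius only has to satisfy $nr_n^d\to\infty$, which is necessary for consistency. For small radii a second term appears, which has no analogue for convex hulls, and it tells us exactly when (\ref{old}) fails.

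Section \ref{sec2} sets out the notation and the geometry of $\alpha$-convex sets. The results are stated in Section \ref{sec3} and proved in Section \ref{sec4}.

\section{The estimator, the shape restriction and basic tools}\label{sec2}

\noindent{\it 2.1 The estimator}

Let $d\ge2$. We write $B(x,r)$ and $\Bo(x,r)$ for closed and open balls, $\omega_k$ for the volume of the unit ball of $\R^k$, and $\sigma$ for $(d-1)$-dimensional Hausdorff measure. The letter $C$ denotes constants that depend only on $d$. The $r$-convex hull of a set $E$ is
\[
C_r(E)=\R^d\setminus\bigcup\{\Bo(y,r):\ \Bo(y,r)\cap E=\emptyset\},
\]
and $E$ is $r$-convex if $C_r(E)=E$. An $\alpha$-convex set is $r$-convex for every $r\le\alpha$.

Throughout, $S\subset\R^d$ is compact and $\alpha$-convex, with $\mu(S)>0$. The sample $\X_n=\{X_1,\dots,X_n\}$ consists of independent points whose law $P_X$ satisfies, for some $\delta>0$,
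\begin{equation}\label{D}
P_X(S)=1,\qquad P_X(E)\ge\delta\mu(E\cap S)\quad\text{for all Borel sets }E.
\end{equation}
For nonrandom $0<r_n\le\alpha$ we put $S_n=C_{r_n}(\X_n)$. Then $S_n\subset S$, so the distance in measure is $d_\mu(S,S_n)=\mu(S\setminus S_n)$.

\medskip
\noindent{\it 2.2 The shape restriction}

Let $\rho(x)=\dist(x,S^c)$ for $x\in S$. Sets such as $\{\rho\le t\}$ are always subsets of $S$. With $Y=\{y:\dist(y,S)\ge\alpha\}$ we have $S^c=\bigcup_{y\in Y}\Bo(y,\alpha)$, and hence
\begin{equation}\label{distY}
\dist(x,Y)=\alpha+\rho(x),\qquad x\in S.
\end{equation}
In particular, every $b\in\partial S$ lies on the boundary of an \emph{exterior ball} $\Bo(y,\alpha)$, $y\in Y$.

Let $\Sigma$ be the set of those $b\in\partial S$ that also belong to a closed ball of positive radius contained in $S$. At such a point the exterior ball is unique. We write its centre as $b+\alpha\eta(b)$ and set $\tau(b)=\max\{t:B(b-t\eta(b),t)\subset S\}$. No lower bound on $\tau$ is assumed. A function is called semiconvex if it becomes convex after adding a multiple of $|u|^2$.

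\begin{lemma}\label{geom}
\begin{enumerate}
\item[(a)] Let $b\in\Sigma$, and choose coordinates with $b=0$ and $\eta(b)=-e_d$. Near $0$, the set $S$ coincides with $\{(u,x_d):x_d\ge g(u)\}$ for a semiconvex function $g$. For $\sigma$-almost every $b\in\Sigma$ there is a symmetric matrix $A$ such that, as $u\to0$,
\begin{equation}\label{alex}
g(u)=\tfrac12\ip{Au}{u}+o(|u|^2),\qquad \nabla g(u)=Au+o(|u|),
\end{equation}
the latter along the points where $g$ is differentiable. The eigenvalues $\kappa_1(b),\dots,\kappa_{d-1}(b)$ of $A$ lie in $[-1/\alpha,1/\tau(b)]$.
\item[(b)] For every Borel function $\phi\ge0$,
\begin{equation}\label{steiner}
\int_S\phi\,d\mu=\int_\Sigma\int_0^{\tau(b)}\phi(b-t\eta(b))\prod_{i=1}^{d-1}(1-t\kappa_i(b))\,dt\,\sigma(db),
\end{equation}
and $\rho(b-t\eta(b))=t$ in the range of integration.
\item[(c)] We have $0<\sigma(\Sigma)<\infty$, and $\sigma(\Sigma)$ is the De Giorgi perimeter of $S$.
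\end{enumerate}
\end{lemma}

Points at which (\ref{alex}) holds are called \emph{normal}, and the $\kappa_i$ are the principal curvatures there. Formula (\ref{steiner}) is of Steiner type; see \cite{HLW} for such formulas for general closed sets.

\medskip
\noindent{\it 2.3 Tools: unavoidable families and boundary layers}

The probability that $x\notin S_n$ is at most
\[
p_n(x)=P\big(\exists y\in B(x,r_n):\ \Bo(y,r_n)\cap\X_n=\emptyset\big).
\]
Following \cite{PR}, we call a family $\mathcal U$ of sets \emph{unavoidable} at $x$ if each ball $\Bo(y,r_n)$ with $y\in B(x,r_n)$ contains one of its members. In that case
\begin{equation}\label{unav}
p_n(x)\le\sum_{U\in\mathcal U}e^{-nP_X(U)}.
\end{equation}
To integrate such bounds we use the following estimates, in which $K=(\alpha+\operatorname{diam}S)^d/\alpha$.

\begin{lemma}\label{layer}
For $t>0$, $z\in\R^d$, $0<s\le2\alpha$ and $0<r\le\alpha$,
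\begin{gather*}
\mu(\{\rho\le t\}\cap B(z,s))\le Cts^{d-1},\qquad \mu\{\rho\le t\}\le CKt,\\
\mu\{x\in\R^d:\dist(x,\partial S)\le5r\}\le CKr.
\end{gather*}
\end{lemma}

\section{Main results}\label{sec3}

Suppose that $P_X$ has a density $f$. The contribution of the boundary to the error is described by
\[
h_n=r_n^{-\frac{d-1}{d+1}}n^{-\frac2{d+1}},\qquad
G(r)=c_d\int_\Sigma f^{-\frac2{d+1}}J_r^{\frac1{d+1}}\,d\sigma,\qquad
J_r=\prod_{i=1}^{d-1}(1+r\kappa_i),
\]
and that of the interior by
\[
I_n=\gamma_d\int_{\{\rho>r_n\}}m_n(y)^de^{-m_n(y)}\,dy,\qquad m_n(y)=nP_X(B(y,r_n)).
\]
The constants are
\[
c_d=\frac{d^2+d+2}{2(d+3)\,d!}\,\Gamma\Big(d+\frac2{d+1}\Big)\Big(\frac{d+1}{\omega_{d-1}}\Big)^{\frac2{d+1}},\qquad
\gamma_d=\omega_d^2\Big(\frac{\omega_{d-1}}{2\omega_d}\Big)^d.
\]
The first is Wieacker's constant for random polytopes, see \cite{Schutt}. The second appears in the coverage theorem of Hall and Janson \cite{Hall,Janson}.

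\begin{theorem}\label{main}
Let $S\subset\R^d$ be compact and $\alpha$-convex. Let $P_X$ have a density $f$ that vanishes outside $S$ and whose restriction to $S$ is continuous and strictly positive. Then $G$ is finite and continuous on $[0,\alpha]$ and positive on $[0,\alpha)$. If $0<r_n\le\alpha$ and $nr_n^d\to\infty$, then
\begin{equation}\label{L1}
\E\,\big|d_\mu(S,S_n)-G(r_n)h_n-I_n\big|=o(h_n+I_n).
\end{equation}
In particular,
\[
\E\,d_\mu(S,S_n)=\big(G(r_n)+o(1)\big)\,r_n^{-\frac{d-1}{d+1}}n^{-\frac2{d+1}}+\big(1+o(1)\big)I_n.
\]
\end{theorem}

\begin{remark}
The condition $nr_n^d\to\infty$ is necessary for consistency. Indeed, $x\notin S_n$ whenever $\Bo(x,r_n)$ contains no sample point, so $\E\,d_\mu(S,S_n)\ge\mu(S)(1-\omega_dr_n^d\max f)_+^n$.
\end{remark}

\begin{remark}
For a uniform sample in the plane, with $\limsup r_n<\alpha$ and $\lambda_n=\pi nr_n^2/\mu(S)\to\infty$, the theorem gives
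\[
\E\,d_\mu(S,S_n)\sim\Big(\frac23\Big)^{\frac13}\Gamma\Big(\frac53\Big)\Big(\frac{\mu(S)}n\Big)^{\frac23}\int_\Sigma\Big(\kappa+\frac1{r_n}\Big)^{\frac13}d\sigma+\mu(S)\lambda_n^2e^{-\lambda_n}.
\]
In any dimension, the boundary term is Sch\"utt's expression with every $\kappa_i$ replaced by $\kappa_i+1/r_n$. When $r_n\to0$ the curvature drops out, and for uniform samples $G(0)$ is $c_d\,\mu(S)^{2/(d+1)}$ times the perimeter.
\end{remark}

\begin{remark}
The value $G(\alpha)$ can be zero, as for the region enclosed by three mutually tangent discs of radius $\alpha$. For $r_n=\alpha$ the theorem then says only that the error is $o(h_n)$. This cannot happen if a ball rolls freely inside $S$. In that case $\eta$ is Lipschitz and maps the points where $S$ has a supporting hyperplane onto the unit sphere. These points therefore have positive $\sigma$-measure, and $\kappa_i\ge0$ at almost all of them. So, for each fixed $r\le\alpha$, the bias of the volume estimator $\mu(C_r(\X_n))$ has exact order $n^{-2/(d+1)}$ for every such set. Sharpness of this rate was conjectured in \cite[Remark 1]{APR}.
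\end{remark}

Comparing the two terms gives the precise range of validity of (\ref{old}).

\begin{theorem}\label{threshold}
In the setting of Theorem \ref{main}, let $P_X$ be uniform on $S$ and put
\[
t_n=\frac{\omega_dnr_n^d}{\mu(S)}-\frac1d\log n-\theta_d\log\log n,\qquad \theta_d=d-\frac1d+\frac2{d+1}.
\]
Then (\ref{old}) holds if and only if $\liminf t_n>-\infty$. Moreover, $\E\,d_\mu(S,S_n)=(G(r_n)+o(1))h_n$ if and only if $t_n\to\infty$.
\end{theorem}

In the plane, the condition for (\ref{old}) reads $\pi nr_n^2/\mu(S)\ge\frac12\log n+\frac{13}6\log\log n-O(1)$. If we assume only (\ref{D}), as in \cite{PR,APR}, we still have an upper bound, valid for each sample size.

\begin{theorem}\label{finite}
Let $S$ be compact and $\alpha$-convex, and assume (\ref{D}). For all $n\ge1$ and $0<r_n\le\alpha$, with $\lambda=\delta\omega_dnr_n^d$,
\[
\E\,d_\mu(S,S_n)\le CK\,r_n^{-\frac{d-1}{d+1}}(\delta n)^{-\frac2{d+1}}+C\mu(S)(1+\lambda)^de^{-\lambda}.
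\]
\end{theorem}

The last result concerns the number $\mathcal N_n$ of extreme points, that is, of sample points on $\partial S_n$. It sharpens the planar bound $O(r_n^{-1/3}n^{1/3})$ of \cite[Theorem 3]{PR}.

\begin{theorem}\label{extreme}
In the setting of Theorem \ref{main}, suppose that $nr_n^d/\log n\to\infty$. Then
\[
\E\,\mathcal N_n=\Big(c_d\int_\Sigma f^{\frac{d-1}{d+1}}J_{r_n}^{\frac1{d+1}}\,d\sigma+o(1)\Big)\Big(\frac n{r_n}\Big)^{\frac{d-1}{d+1}}.
\]
\end{theorem}

\section{Proofs}\label{sec4}

We often write $r,h,m$ for $r_n,h_n,m_n$. All limit statements below are equally valid along subsequences.

\begin{proof}[Proof of Lemma \ref{layer}]
For $a\in[\alpha/2,\alpha]$ let $E=\{x:a\le\dist(x,Y)\le a+t\}$. Fix a finite set of unit vectors $e$ such that every direction is within an angle $\pi/3$ of one of them. Then $E$ is the union of the closed sets $E_e$ of points $x\in E$ that have a nearest point $y\in Y$ with $\ip{y-x}{e}\ge|y-x|/2$.

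Let $x\in E_e$ and $x+le\in E$ with $0\le l\le a/2$. Writing $D=|y-x|\ge a$, we have
\[
a^2\le|x+le-y|^2\le D^2-lD+l^2\le D^2-lD/2,
\]
so $l\le4(D-a)\le4t$. Thus, for $s\le\alpha/8$, every line parallel to $e$ meets $E_e\cap B(z,s)$ in a set of diameter at most $4t$. By Fubini's theorem $\mu(E\cap B(z,s))\le Cts^{d-1}$. For $s>\alpha/8$, a covering by balls of radius $\alpha/8$ gives the bound $Cts^d/\alpha$. Taking $a=\alpha$ and using (\ref{distY}), we get the first two claims.

Taking $a=\alpha-r/2$ and $t=r$, we see that the $(r/2)$-neighbourhood of $\partial S$ has volume at most $CKr$. A maximal $r$-separated subset of $\partial S$ therefore has at most $CKr^{1-d}$ points. The balls of radius $6r$ around them cover the set in the third claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{geom}]
(a) The exterior ball at $b=0$ is unique. By compactness, every ball $\Bo(y,\alpha)$, $y\in Y$, that meets a small enough neighbourhood of $0$ has its centre in $Y_0=Y\cap B(-\alpha e_d,\alpha/4)$. So we may take
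\[
g(u)=\max_{(y',y_d)\in Y_0}\Big(y_d+\sqrt{\alpha^2-|u-y'|^2}\Big),\qquad |u|<\alpha/4.
\]
This is a maximum of functions with uniformly bounded Hessians, so it is semiconvex.

By Alexandrov's theorem \cite[Theorem 13.51]{RW}, the gradient of a semiconvex function is differentiable almost everywhere, relative to the set where it exists, and its differential is symmetric. At such a point the unit normal of the graph is differentiable in the same sense, a property that does not depend on the coordinates. In the coordinates attached to that point, this is the second formula in (\ref{alex}), and the first follows by integration. Countably many of these neighbourhoods cover $\Sigma$. The bounds on $\kappa_i$ come from the two tangent balls.

(b) Fix $0<s\le\alpha$ and let $b,b'$ belong to the compact set $\Sigma_s=\{b\in\Sigma:\tau(b)\ge s\}$. The open inner ball of radius $s$ at either point is disjoint from the open outer ball of radius $s$ at the other. Hence $|b-b'\pm s(\eta(b)+\eta(b'))|\ge2s$. Adding the squares gives $|\eta(b)-\eta(b')|\le|b-b'|/s$.

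So $\Phi(b,t)=b-t\eta(b)$ is Lipschitz on bounded subsets of the rectifiable set $\Sigma_s\times\R$. By (a), its Jacobian is $|\prod_i(1-t\kappa_i)|$ almost everywhere. For $0<t<\tau(b)$ the factors are nonnegative, and $b$ is the only point of $\partial S$ nearest to $\Phi(b,t)$, so $\Phi$ is injective there. Every interior point of $S$ equals $\Phi(b,t)$ for some $b\in\Sigma$ and $0<t\le\tau(b)$. The graph $\{t=\tau(b)\}$ is a null set, and $\mu(\partial S)=0$ by Lemma \ref{layer}. Now apply the area formula and let $s\downarrow0$.

(c) By (\ref{steiner}), $\sigma(\Sigma)>0$. By Fatou's lemma and Lemma \ref{layer}, $\sigma(\Sigma)\le\liminf_{t\downarrow0}\mu\{\rho\le t\}/t<\infty$. The functions $\min(\dist(\cdot,S^c)/t,1)$ converge to $1_S$ in $L^1$ with gradients bounded in $L^1$, so $S$ has finite perimeter. By Federer's theorem \cite[Theorem 3.61]{AFP}, the perimeter is then the $\sigma$-measure of the set of points at which $S$ has density $1/2$.

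This set contains $\Sigma$. Conversely, a point of density $1/2$ has only one exterior ball, so near it $S$ is the epigraph of a semiconvex function, as in (a). Almost every point of the graph has a second-order expansion and hence belongs to $\Sigma$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

We split $S$ according to the distance to the boundary. Proposition \ref{far} treats the points with $\rho>2r$, which produce $I_n$. Proposition \ref{middle} shows that the points with $Th\le\rho\le2r$ contribute little when $T$ is large. Proposition \ref{near} treats the points with $\rho<Th$, which produce $G$.

For the first range we count local extrema of the region left uncovered by the balls around the sample points. This is a familiar method in coverage theory; compare \cite{Janson,PY}.

\begin{proposition}\label{far}
\begin{enumerate}
\item[(a)] Under (\ref{D}), if $\rho(x)>2r$ then $p_n(x)\le C(1+\lambda)^de^{-\lambda}$, where $\lambda=\delta\omega_dnr^d$.
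\item[(b)] In the setting of Theorem \ref{main}, $V_n=\mu(\{\rho>2r\}\setminus S_n)$ satisfies $\E|V_n-I_n|=o(h_n+I_n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $x$ with $\rho(x)>2r$. For $0\le k\le d$, call $y\in B(x,r)$ \emph{critical} for $x_1,\dots,x_k$ if $|x_i-y|=r$ for all $i$ and $x-y=\sum_i\beta_i(x_i-y)$ for some $\beta_i\ge0$. For $k=0$ this means $y=x$.

If the vectors $x_i-x$ are linearly independent, there are at most two critical points. Indeed, $(1-\sum\beta_i)(x-y)=\sum\beta_i(x_i-x)$ forces $\sum\beta_i\ne1$, so $y$ lies in the affine span of $x,x_1,\dots,x_k$. In that span the points equidistant from $x_1,\dots,x_k$ form a line, which meets $\partial B(x_1,r)$ at most twice.

Consider a sample with a density, and let $F=\{y:\dist(y,\X_n)\ge r\}$. Then $p_n(x)=P(\dist(x,F)\le r)$, and $x\notin S_n$ if and only if $\dist(x,F)<r$. Almost surely, every set of at most $d+1$ sample points is affinely independent and has circumradius different from $r$. Hence any sphere $\partial B(y,r)$ carries at most $d$ sample points, and the corresponding vectors $X_i-y$ are linearly independent. By the Lagrange multiplier rule, a point of $F\cap B(x,r)$ nearest to $x$ is critical for the sample points on its sphere. Therefore
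\begin{equation}\label{count}
p_n(x)\le\sum_{k=0}^dE_k(x),
\end{equation}
where $E_k(x)$ is the expected number of pairs made of a $k$-point subset of the sample and a point $y\in F$ critical for it.

(a) By (\ref{D}), we may suppose that each $X_i$, independently with probability $\delta\mu(S)$, is marked and drawn uniformly from $S$. Discarding the unmarked points enlarges $F$. Applying (\ref{count}) to the marked points gives
\[
p_n(x)\le2\sum_{k=0}^d\binom nk\Big(\frac{2^d\lambda}n\Big)^k\Big(1-\frac\lambda n\Big)^{n-k}.
\]
Since $2^d\lambda/n=\delta\mu(B(x,2r))\le1$, the claim follows.

(b) Note that $h\ge\alpha^{-(d-1)/(d+1)}n^{-2/(d+1)}$, and that $m(y)$ lies between two positive multiples of $nr^d$ on $\{\rho>r\}$. Along the indices with $nr^d>\log^2n$, both $\E V_n$ and $I_n$ are $o(1/n)$, hence $o(h)$. So assume $nr^d\le\log^2n$. Then $r\to0$ and, uniformly over $\rho(y)>r$ and $|x_i-y|=r$,
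\begin{equation}\label{approx}
(1-m(y)/n)^{n-k}\sim e^{-m(y)},\qquad n\omega_dr^df(x_i)\sim m(y).
\end{equation}
We have
\[
E_k(x)=\binom nk\int\sum_{y\text{ critical}}\Big(1-\frac{m(y)}n\Big)^{n-k}\prod_{i=1}^kf(x_i)\,dx_1\cdots dx_k.
\]

\emph{Upper bound for the mean.} For $k<d$, substitute $x_i=x+r\xi_i$ with $|\xi_i|\le2$. The critical points are translates of $x$ by at most two vectors that do not depend on $x$. Integrating first in $x$, we obtain
\[
\int_{\{\rho>2r\}}E_k\,d\mu=O\Big((nr^d)^k\int_{\{\rho>r\}}e^{-m}\,d\mu\Big)=o(I_n).
\]

For $k=d$, substitute $x_i=y+ru_i$, where $u=(u_1,\dots,u_d)$ consists of unit vectors. The Jacobian is $r^{d(d-1)}|\det u|$. Put also $x=y+rv$. Let $\Omega$ be the set of $(v,u)$ such that $|v|<1$, $u$ is a basis, and $v$ has strictly positive coordinates in this basis. By (\ref{approx}),
\begin{equation}\label{Ed}
\int_{\{\rho>2r\}}E_d\,d\mu\le\frac{1+o(1)}{d!\,\omega_d^d}\int_{\{\rho>r\}}m(y)^de^{-m(y)}\int_\Omega|\det u|\,du\,dv\,dy.
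\end{equation}
The integral of $|\det u|$ over all $d$-tuples of unit vectors is $d!\,\omega_d\omega_{d-1}^d$; this is the volume formula for zonoids applied to a ball \cite[Section 5.3]{Schneider}. By the symmetries $u_i\mapsto-u_i$, the inner integral in (\ref{Ed}) is $2^{-d}\omega_d$ times this number. So the right side of (\ref{Ed}) is $(1+o(1))I_n$, and $\E V_n\le(1+o(1))I_n$.

\emph{Lower bound for the mean.} Count only the pairs with $k=d$, $(v,u)\in\Omega$ and $\rho(y)>3r$ for which $y$ is the unique point of $F$ nearest to $x$. Almost surely there is at most one such pair, and its existence implies $x\notin S_n$. Hence $\E V_n$ is at least the right side of (\ref{Ed}), with $y$ restricted to $\{\rho>3r\}$ and with an extra factor $\pi_n(y,v,u)$. This factor is the probability that $y$ is the unique nearest point, given the $d$ points $y+ru_i$ and given that the others avoid $\Bo(y,r)$.

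We claim that $\pi_n\to1$ uniformly in $y$, for each $(v,u)\in\Omega$. A competitor $y+r\zeta\in F$, $\zeta\neq0$, satisfies $|\zeta-v|\le|v|$ and $|\zeta-u_i|\ge1$. Thus $|\zeta|<2$, $\ip\zeta v\ge0$ and $\ip\zeta{u_i}\le|\zeta|^2/2$. If solutions of these inequalities accumulated at $0$, a limiting direction $e$ would satisfy $\ip ev\ge0$ and $\ip e{u_i}\le0$ for all $i$. This is impossible on $\Omega$. So $|\zeta|\ge\epsilon$ for some $\epsilon=\epsilon(v,u)\in(0,1)$.

The set $\Bo(y+r\zeta,r)\setminus B(y,r)$ then contains an open ball of radius $\epsilon r/2$, which lies in $B(y,3r)\subset S$ and has no sample point. That ball contains a cell of a cubic grid of diameter $\epsilon r/4$. There are $O(1)$ relevant cells, and each is empty with probability tending to $0$ uniformly, because $nr^d\to\infty$. This proves the claim.

By Lemma \ref{layer}, the strip $\{r<\rho\le3r\}$ contributes at most $CKr\sup_{\{\rho>r\}}m^de^{-m}$ to $I_n$. This is $o(h)$, since $h=r(nr^d)^{-2/(d+1)}$. Bounded convergence on $\Omega$ now gives $\E V_n=I_n+o(h+I_n)$.

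\emph{Variance.} Let $|x-x'|>4r$, and let $N,N'$ be the numbers of sample points in $B(x,2r)$ and $B(x',2r)$. Given $(N,N')$, the events $x\notin S_n$ and $x'\notin S_n$ are independent, with probabilities $\phi(N)$ and $\psi(N')$ for nonincreasing functions $\phi,\psi$. Also, $\E(\psi(N')\mid N)$ is nondecreasing in $N$. So the two events have nonpositive covariance, and $\operatorname{Var}V_n\le\omega_d(4r)^d\,\E V_n$. As $r^d\le n^{-1}\log^2n=o(h)$, part (b) follows.
\end{proof}

We turn to the intermediate range. The unavoidable sets of \cite{PR,APR} are measured inside an inner rolling ball, which we do not have. Sch\"utt's proof uses the integrability of $\tau^{-(d-1)/(d+1)}$, and this fails for the $\alpha$-convex cusp $\{(u,z):0\le u\le1,\ |z|\le u^4\}$.

We place instead a symmetric convex body around each point and control its volume on average. These bodies play the role that Macbeath regions have for convex sets \cite{BL,Schutt}. Estimating such regions through polar bodies is an idea from polytope approximation \cite{AFM,AAFM}. The change of variables in Step 3 below is of the kind used by Minty \cite{Minty} and Dudley \cite{Dudley}.

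\begin{proposition}\label{middle}
Under (\ref{D}), for all $n\ge1$, $0<r\le\alpha$ and $t>0$,
\[
\int_{\{t\le\rho\le2r\}}p_n\,d\mu\le\frac{CK}{\delta n}\,(rt)^{-\frac{d-1}2}.
\]
\end{proposition}

\begin{proof}
By summing a geometric series, it is enough to prove the bound for the integral over $L=\{t\le\rho\le2t\}$, with $t\le2r$. For $x\in L$ define
\begin{align*}
Q_x&=\Big\{q:\ |q|\le\frac2t,\ \ \ip q{x'-x}\le1+\frac{|x'-x|^2}{2rt}\ \text{ for all }x'\in S\Big\},\\
M_x&=\{v:\ |\ip vq|\le1\ \text{ for all }q\in Q_x\}.
\end{align*}
The set $Q_x$ is compact and convex. It contains $B(0,\sqrt{2/(rt)})$, because $|q||v|\le1+|q|^2|v|^2/4$ and $t\le2r$. So $M_x$ is a symmetric convex body with
\begin{equation}\label{sandwich}
B(0,t/2)\subset M_x\subset B\big(0,\sqrt{rt/2}\big).
\end{equation}

\emph{Step 1: $x+M_x\subset S$.} Suppose that $\Bo(y,r)\cap S=\emptyset$, and put $D=|y-x|$ and $q=2(y-x)/(D^2-r^2)$. Since $D\ge r+t$, we have $|q|\le2/t$ and $D^2-r^2\ge2rt$. For any vector $v$,
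\begin{equation}\label{power}
|x+v-y|^2-r^2=|v|^2+(D^2-r^2)(1-\ip qv).
\end{equation}
The left side is nonnegative when $x+v\in S$, which shows that $q\in Q_x$. For $v\in M_x$ the right side is therefore nonnegative, so $x+v\notin\Bo(y,r)$. Since $y$ was arbitrary and $S$ is $r$-convex, $x+v\in S$.

\emph{Step 2: an unavoidable family.} Write $M=M_x$. Let $y=x+s\nu$ with $|\nu|=1$ and $0\le s\le r$. Let $v_\nu$ maximize $\ip\cdot\nu$ on $M$; the maximum is at least $t/2$. Every $\xi\in\frac12v_\nu+\frac15M$ lies in $\frac7{10}M$, so by (\ref{sandwich})
\[
|\xi|^2\le\tfrac{49}{200}rt<\tfrac3{10}rt\le2r\big(\tfrac12-\tfrac15\big)\ip{v_\nu}\nu\le2r\ip\xi\nu.
\]
Thus $|\xi-r\nu|<r$. Also $|\xi|<r$, and by convexity $|\xi-s\nu|<r$. Hence $x+\frac12v_\nu+\frac15M\subset\Bo(y,r)$.

In the norm with unit ball $M$, the set $\frac12M$ has a $\frac1{10}$-net $\{v_j\}\subset\frac12M$ with at most $11^d$ points. The sets $x+v_j+\frac1{10}M$ form an unavoidable family at $x$, and they lie in $S$ by Step 1. By (\ref{unav}),
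\[
p_n(x)\le11^d\exp\big(-10^{-d}\delta n\mu(M_x)\big)\le\frac C{\delta n\,\mu(M_x)}.
\]

Choose $q_1,\dots,q_d\in Q_x$ maximizing $\Delta=|\det(q_1,\dots,q_d)|$. Then $\mu(Q_x)\ge\Delta/d!$. By Cramer's rule every $q\in Q_x$ has coordinates in $[-1,1]$ in this basis. So $M_x$ contains $\{v:\max_i|\ip v{q_i}|\le1/d\}$, which has volume $(2/d)^d/\Delta$. This gives the Mahler-type inequality $\mu(M_x)\mu(Q_x)\ge(2/d)^d/d!$, and therefore
\begin{equation}\label{pQ}
p_n(x)\le\frac C{\delta n}\,\mu(Q_x).
\end{equation}

\emph{Step 3: integration.} For $z\in\R^d$ let $L_z=\{x\in L:\ z\in x+\frac{rt}2Q_x\}$. The set $\{(x,q):x\in L,\ q\in Q_x\}$ is compact, and Fubini's theorem gives
\[
\int_L\mu(Q_x)\,dx=\Big(\frac2{rt}\Big)^d\int\mu(L_z)\,dz.
\]
If $x\in L_z$ then $|z-x|\le r$, so $\dist(z,\partial S)\le5r$. Now let $x,x'\in L_z$, say $z=x+\frac{rt}2q=x'+\frac{rt}2q'$. The inequalities defining $Q_x$ and $Q_{x'}$ yield
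\[
\frac2{rt}|x-x'|^2=\ip q{x'-x}+\ip{q'}{x-x'}\le2+\frac{|x-x'|^2}{rt}.
\]
So $L_z$ has diameter at most $\sqrt{2rt}\le2\alpha$. By Lemma \ref{layer}, $\mu(L_z)\le Ct(rt)^{(d-1)/2}$ and
\[
\int_L\mu(Q_x)\,dx\le C(rt)^{-d}\cdot Kr\cdot t(rt)^{\frac{d-1}2}=CK(rt)^{-\frac{d-1}2}.
\]
Together with (\ref{pQ}), this proves the proposition.
\end{proof}

Close to the boundary we use the parabolic scaling known from random polytopes \cite{CSY}. Assume the conditions of Theorem \ref{main}, and suppose that $r_n\to r_\infty\in[0,\alpha]$. For a normal point $b$ put $H=\mathrm{Id}+r_\infty A$. This matrix is positive semidefinite, with determinant $J_{r_\infty}(b)$. Let $\PP$ be a Poisson process of intensity $f(b)$ on
\[
\{(v,w)\in\R^{d-1}\times\R:\ w\ge\tfrac12\ip{Hv}v\},
\]
and let $W_b=\inf\{w:(0,w)\in\operatorname{conv}\PP\}\ge0$. We shall use the fact that a set meeting every open orthant of $\R^{d-1}$ has $0$ in the interior of its convex hull.

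\begin{lemma}\label{const}
We have $\E W_b=c_d\,f(b)^{-2/(d+1)}(\det H)^{1/(d+1)}$.
\end{lemma}

\begin{proof}
Suppose first that $H$ is singular, and take an eigenbasis as coordinates. For each open orthant and each $\epsilon>0$, the part of the region with $v$ in that orthant and $w\le\epsilon$ has infinite volume. So it contains a point of $\PP$, and $W_b=0$ almost surely.

Otherwise apply the map $(v,w)\mapsto(lH^{1/2}v,l^2w)$, where $l^{d+1}=f(b)(\det H)^{-1/2}$. This reduces the claim to the case $H=\mathrm{Id}$, $f(b)=1$. Only finitely many points of $\PP$ then lie below any nonvertical hyperplane. Almost surely, $(0,W_b)$ lies in exactly one facet of the hull, and this facet is a simplex.

Write the hyperplane through $d$ points of the region as $w=\ip av+(R^2-|a|^2)/2$. It cuts off a volume $\omega_{d-1}R^{d+1}/(d+1)$. The $d$ points project to $a+R\xi_i$, with $\xi_i$ in the unit ball of $\R^{d-1}$. Let $\Theta$ be the simplex spanned by the $\xi_i$, and $\Delta$ its volume. The Jacobian of this parametrization is $(d-1)!\,R^{d^2}\Delta$. The simplex spanned by the $d$ points meets the vertical axis when $\xi=-a/R\in\Theta$, at height $R^2(1-|\xi|^2)/2$. The Mecke formula gives
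\begin{equation}\label{mecke}
\E W_b=\frac{\omega_{d-1}^d}{2d}\int_0^\infty R^{d^2+d+1}e^{-\omega_{d-1}R^{d+1}/(d+1)}\,dR\ \cdot\ \E\big[\Delta^2(1-U)\big].
\end{equation}
Here the $\xi_i$ are independent and uniform in the ball, and
\[
U=\frac1\Delta\int_\Theta|\xi|^2d\xi=\frac{2\sum_i|\xi_i|^2+\sum_{i\ne j}\ip{\xi_i}{\xi_j}}{d(d+1)}.
\]

The constant $1$ and the coordinates multiplied by $\sqrt{d+1}$ are orthonormal for the uniform law. Their kernel is $k(\xi,\xi')=1+(d+1)\ip\xi{\xi'}$, and $\det[k(\xi_i,\xi_j)]=((d-1)!)^2(d+1)^{d-1}\Delta^2$. By orthonormality this determinant has mean $d!$. Under the law weighted by it, the one- and two-point intensities are $k(\xi,\xi)$ and $k(\xi,\xi)k(\xi',\xi')-k(\xi,\xi')^2$. Denoting the weighted mean by $\E^*$, we get
\[
\E^*\sum_i|\xi_i|^2=\frac{d-1}{d+1}+\frac{d^2-1}{d+3},\qquad
\E^*\sum_{i\ne j}\ip{\xi_i}{\xi_j}=-\frac{2(d-1)}{d+1}.
\]
Hence
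\[
\E\big[\Delta^2(1-U)\big]=\frac{d!}{((d-1)!)^2(d+1)^{d-1}}\cdot\frac{d^2+d+2}{d(d+3)}.
\]
The integral in (\ref{mecke}) equals $\frac1{d+1}\Gamma\big(d+\frac2{d+1}\big)\big(\frac{d+1}{\omega_{d-1}}\big)^{d+2/(d+1)}$. Multiplying the factors gives $c_d$.
\end{proof}

\begin{proposition}\label{near}
Let $b$ be normal, let $s>0$ satisfy $P(W_b=s)=0$, and put $x_n=b-sh_n\eta(b)$. Then
\[
P(x_n\notin S_n)\quad\text{and}\quad P\big(\exists y\in\partial B(x_n,r_n):\ \Bo(y,r_n)\cap\X_n=\emptyset\big)
\]
both converge to $P(W_b>s)$. If $(b',s')$ is another such pair with $b'\ne b$, and $x_n'$ is the corresponding point, then $P(x_n\notin S_n,\ x_n'\notin S_n)\to P(W_b>s)P(W_{b'}>s')$.
\end{proposition}

\begin{proof}
Put $\ell=(r/n)^{1/(d+1)}$ and $\varepsilon=(nr^d)^{-1/(d+1)}\to0$. Then
\[
\ell^2=rh,\qquad n\ell^{d-1}h=1,\qquad \ell/r=h/\ell=\varepsilon.
\]
In the coordinates of Lemma \ref{geom}(a), write points as $(\ell v,hz)$, and map such a point to $(v,w)$, where $w=z+|v|^2/2$. We use $z$ and $w$ side by side.

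By (\ref{alex}), the intensity of the image of $\X_n$ converges boundedly and almost everywhere to that of $\PP$. By Poisson approximation of the binomial law, the image converges to $\PP$ in total variation on each bounded set. The same then holds on balls $\Lambda_n$ increasing slowly enough to $\R^d$. So we can couple the samples with $\PP$ in such a way that the event $\mathcal A_n$, on which the two processes coincide in $\Lambda_n$, has probability tending to $1$. For $b'\ne b$ the preimages of bounded sets are eventually disjoint, so the coupling can be made jointly, with independent limit processes.

It is therefore enough to prove the following for almost every realization of $\PP$: for all large $n$ for which $\mathcal A_n$ holds, each of the two events in the statement occurs if and only if $W_b>s$.

Let $y=(\ell a,\,sh-\beta r)$ and $\chi=(r^2-|y-x_n|^2)/(2\ell^2)$, so that $\beta^2=1-\varepsilon^2(|a|^2+2\chi)$. Expanding the square shows that $(\ell v,hz)\notin\Bo(y,r)$ if and only if
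\begin{equation}\label{ball}
\ip av+\chi\le\beta(z-s)+\tfrac12|v|^2+\tfrac12\varepsilon^2(z-s)^2.
\end{equation}

\emph{The case $W_b<s$.} Select finitely many points of $\PP$ having a convex combination $(0,w)$ with $w<s$. Select also, for each open orthant, a point of $\PP$ with $v$ in that orthant, $|v|\le1$ and $z>s+1$. Suppose that, for infinitely many $n$, a ball $\Bo(y,r)$ with $y\in B(x_n,r)$ avoids all the selected points.

Then $\chi\ge0$ and $|\beta|\le1$, and (\ref{ball}) at the orthant points shows that $a$ and $\chi$ stay bounded. Along a subsequence, $a\to a_\infty$ and $\beta\to\pm1$, and all the selected points satisfy
\[
\ip{a_\infty}v\le\pm(z-s)+\tfrac12|v|^2.
\]
With the plus sign, the convex combination gives $0\le w-s$, which is false. With the minus sign, $\ip{a_\infty}v<0$ at a point of every orthant, which is also false. So neither event occurs for large $n$.

\emph{The case $W_b>s$.} By Lemma \ref{const}, $H$ is now positive definite. A supporting hyperplane of $\operatorname{conv}\PP$ at $(0,W_b)$ is nonvertical, so there is a vector $a$ with
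\begin{equation}\label{support}
w\ge W_b+\ip av\qquad\text{for all }(v,w)\in\PP.
\end{equation}
Fix $\bar s\in[s,W_b)$. We construct an empty ball whose boundary passes through $\bar sh\,e_d$. Some care is needed, because for $r_\infty=\alpha$ the exterior ball at $b$ may touch $S$ at other points too.

If $g$ is differentiable at a small $u$, the exterior ball at $(u,g(u))$ is tangent to the graph. So for $0\le R\le\alpha$ the point
\begin{equation}\label{centre}
\zeta_R(u)=(u,g(u))+R\,\frac{(\nabla g(u),-1)}{\sqrt{1+|\nabla g(u)|^2}}=\big((\mathrm{Id}+RA)u+o(|u|),\ -R+O(|u|^2)\big)
\end{equation}
is at distance at least $R$ from $S$. The error terms are uniform in $R$. Points of differentiability are dense, so we can choose such points $u_n$ with $u_n/\ell\to H^{-1}a$. Then $\zeta_n=\zeta_r(u_n)=(\ell a_n,-r+O(h))$ with $a_n\to a$. Set
\[
\beta_n=\sqrt{1-\varepsilon^2|a_n|^2},\qquad y_n=(\ell a_n,\ \bar sh-\beta_nr).
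\]
Since $0\in S$, we have $|\zeta_n|\ge r$, so the last coordinate of $\zeta_n$ is at most $-\beta_nr$. Thus $y_n$ lies vertically above $\zeta_n$, and both tend to $-r_\infty e_d$.

We claim that the sets $S\cap\Bo(y_n,r)$ shrink to $0$. Their points are closer to $y_n$ than to $\zeta_n$, and hence higher than $\zeta_n$. So any limit point $\xi=(\xi',\xi_d)$ satisfies $\xi\in S$, $|\xi+r_\infty e_d|\le r_\infty$ and $\xi_d\ge-r_\infty$. The inequality $|\xi-\zeta_{r_\infty}(u)|\ge r_\infty$ is then an equality at $u=0$. By (\ref{centre}), this gives $\ip{\xi'}{Hu}\le o(|u|)$ on a dense set of small $u$. As $H$ is invertible, $\xi'=0$. Hence $\xi=0$, which proves the claim.

Consequently (\ref{alex}) applies uniformly on $S\cap\Bo(y_n,r)$. Using also (\ref{ball}), with $\bar s$ in place of $s$ and $\chi=0$, we find that the points of this set satisfy
\begin{equation}\label{inside}
z\ge\tfrac12r_\infty\ip{Av}v-o(1)|v|^2,\qquad \beta_n(z-\bar s)+\tfrac12|v|^2<\ip{a_n}v.
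\end{equation}
It follows that $\frac12\ip{Hv}v-o(1)|v|^2<\ip{a_n}v+\bar s$. So $(v,w)$ remains in a bounded set, which is eventually contained in $\Lambda_n$. This set contains finitely many points of $\PP$. By (\ref{support}) and $\bar s<W_b$, each of them violates the second inequality in (\ref{inside}) for large $n$.

Thus, on $\mathcal A_n$, the ball $\Bo(y_n,r)$ contains no sample point. For $\bar s>s$ it contains $x_n$, and for $\bar s=s$ it has $x_n$ on its boundary. So both events occur.
\end{proof}

We can now finish the proof of Theorem \ref{main}. Suppose that $r_n\to r_\infty$, and fix $T>0$. Since $h/r\to0$, for large $n$ we have
\[
d_\mu(S,S_n)=hZ_n+\mu(\{Th\le\rho\le2r\}\setminus S_n)+V_n,\qquad Z_n=h^{-1}\mu(\{\rho<Th\}\setminus S_n).
\]
Because $(rh)^{(d-1)/2}=1/(nh)$, Proposition \ref{middle} with $\delta=\min_Sf$ gives
\begin{equation}\label{tail}
\int_{\{Th\le\rho\le2r\}}p_n\,d\mu\le CK\delta^{-1}T^{-\frac{d-1}2}\,h.
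\end{equation}
By (\ref{steiner}),
\[
Z_n=\int_\Sigma\int_0^T1\{sh<\tau(b)\}\,1\{b-sh\eta(b)\notin S_n\}\prod_i(1-sh\kappa_i(b))\,ds\,\sigma(db).
\]
The integrand lies between $0$ and $(1+Th/\alpha)^{d-1}$. Moreover $\sigma(\Sigma)<\infty$, and the diagonal of $\Sigma\times\Sigma$ is a null set. Proposition \ref{near} and bounded convergence yield $\E Z_n\to G_T$ and $\E Z_n^2\to G_T^2$, where
\[
G_T=\int_\Sigma\E\min(W_b,T)\,\sigma(db).
\]
Hence $\E|Z_n-G_T|\to0$. By Lemma \ref{const}, $G_T\uparrow G(r_\infty)$ as $T\to\infty$.

Lemma \ref{layer} and (\ref{tail}) with $T=1$ show that $\E Z_n\le CK(1+1/\delta)$ for every $T$ and all large $n$. So $G(r_\infty)<\infty$. Applied to a constant sequence, this gives $G(\alpha/2)<\infty$. For $0\le r\le\alpha$ and $\kappa\ge-1/\alpha$ we have
\[
1-r/\alpha\le1+r\kappa\le2(1+\alpha\kappa/2).
\]
The upper bound and dominated convergence show that $G$ is finite and continuous on $[0,\alpha]$. The lower bound and $\sigma(\Sigma)>0$ show that it is positive on $[0,\alpha)$.

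Combining the convergence of $Z_n$ with (\ref{tail}) and Proposition \ref{far}(b), we obtain
\[
\limsup_n\frac{\E|d_\mu(S,S_n)-G(r_n)h_n-I_n|}{h_n+I_n}\le G(r_\infty)-G_T+CK\delta^{-1}T^{-\frac{d-1}2}.
\]
Letting $T\to\infty$ proves (\ref{L1}) when $r_n$ converges. Every subsequence of $(r_n)$ has a convergent subsequence, so (\ref{L1}) holds in general. \qed

\subsection*{Proof of Theorem \ref{threshold}}

By Theorem \ref{main}, the two properties are equivalent to $I_n=O(h_n)$ and $I_n=o(h_n)$, respectively. Put $\lambda_n=\omega_dnr_n^d/\mu(S)\to\infty$. Then $I_n=\gamma_d\,\mu\{\rho>r_n\}\lambda_n^de^{-\lambda_n}$, and $h_n$ is a constant multiple of $n^{-1/d}\lambda_n^{1/d-2/(d+1)}$. So $I_n/h_n$ is a constant multiple of
\[
\mu\{\rho>r_n\}\,n^{1/d}\lambda_n^{\theta_d}e^{-\lambda_n}=\mu\{\rho>r_n\}\Big(\frac{\lambda_n}{\log n}\Big)^{\theta_d}e^{-t_n}.
\]
Along the indices with $\lambda_n\ge\log n$, this tends to $0$ and $t_n\to\infty$. Along the other indices $r_n\to0$, so $\mu\{\rho>r_n\}\to\mu(S)$. If $\lambda_n\le(\log n)/(2d)$, the expression tends to $\infty$ and $t_n\to-\infty$. In the remaining range it lies between two positive multiples of $e^{-t_n}$. Both equivalences follow. \qed

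\subsection*{Proof of Theorem \ref{finite}}

By Lemma \ref{layer} and Propositions \ref{far}(a) and \ref{middle}, for every $t>0$,
\[
\E\,d_\mu(S,S_n)\le\int_Sp_n\,d\mu\le CKt+\frac{CK}{\delta n}(rt)^{-\frac{d-1}2}+C\mu(S)(1+\lambda)^de^{-\lambda}.
\]
Take $t=r^{-(d-1)/(d+1)}(\delta n)^{-2/(d+1)}$. \qed

\subsection*{Proof of Theorem \ref{extreme}}

A sample point lies on $\partial S_n$ exactly when it lies on the boundary of an open ball of radius $r_n$ that contains no sample point. Hence, as in \cite{PR},
\[
\E\,\mathcal N_n=n\int_SP\big(\exists y\in\partial B(x,r_n):\ \Bo(y,r_n)\cap\X_{n-1}=\emptyset\big)f(x)\,dx.
\]
We may assume that $r_n\to r_\infty$. We apply the three propositions with sample size $n-1$ and radius $r_n$; the corresponding scale $h$ is asymptotic to $h_n$.

Since $nr_n^d/\log n\to\infty$, Proposition \ref{far}(a) shows that the integral over $\{\rho>2r\}$ is $o(h)$. By (\ref{tail}), the integral over $\{Th\le\rho\le2r\}$ is $O(T^{-(d-1)/2}h)$. By (\ref{steiner}), Proposition \ref{near} and bounded convergence, the integral over $\{\rho<Th\}$, divided by $h$, tends to $\int_\Sigma f(b)\,\E\min(W_b,T)\,\sigma(db)$. Letting $T\to\infty$ and using Lemma \ref{const}, we get
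\[
\frac{\E\,\mathcal N_n}{nh_n}\longrightarrow c_d\int_\Sigma f^{\frac{d-1}{d+1}}J_{r_\infty}^{\frac1{d+1}}\,d\sigma.
\]
The right side is continuous in $r_\infty$, for the same reason as $G$, and $nh_n=(n/r_n)^{(d-1)/(d+1)}$. \qed

\end{document}
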